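# Perfect Price Discrimination with Utility for Money: A Tight 3/4 Threshold for Buyers Who Choose Their Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the perfect price discrimination market of Goel and Vazirani, each buyer announces the rate, in utility per dollar, that is best for her at the going prices. With separable, piecewise-linear, concave utilities and no utility for money, an equilibrium can be computed in polynomial time. We determine how far this result extends when buyers value unspent money and still choose their own rates.

A rational convex program gives, in polynomial time, a market-clearing outcome in which every buyer obtains at least 3/4 of her optimal total utility. No larger constant can be guaranteed. For every $\varepsilon\in(0,1/4]$, it is NP-hard to distinguish markets with an exact equilibrium from markets with no $(3/4+\varepsilon)$-equilibrium. If money accounts for at most a fraction $\theta\in(0,1/2]$ of any buyer's optimal utility, the threshold is exactly $1-\theta+\theta^2$. Lotteries over rates restore existence, but finding even a $(1-10^{-5})$-equilibrium is then PPAD-hard, in markets that are solved by sorting when there is no price discrimination.

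## 1 Introduction

Computing an equilibrium of a Fisher market with additively separable, piecewise-linear, concave (plc) utilities is PPAD-hard [4, 20]. Goel and Vazirani [15] showed that perfect price discrimination removes this obstacle. In their model a middleman buys goods at market prices and charges each buyer in proportion to the utility she receives. The buyer picks the *rate* of this charge, and the middleman supplies only what he can sell her without loss. Prices are in equilibrium if the market clears when all buyers pick their best rates. These equilibria are the optima of an Eisenberg-Gale type program [11] and can be found in polynomial time. Vazirani [18] and Végh [21] later treated broader classes of utilities.

The intended buyers in [15] are advertisers, who have other uses for their money. Accordingly, Section 11 of that paper gives each buyer a plc utility for money. Its algorithm hands money back whenever a buyer's rate falls to her marginal utility for money. The result is an equilibrium if buyers regard their rates as given, and we call it a *rate-taking outcome*.

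In the model of [15, Section 2.3], however, a buyer chooses her rate. The distinction is immaterial when money is worthless, but not otherwise. By announcing a higher rate, a buyer gives up her least attractive goods and pays less for *all* the others. This is the effect known as demand reduction in uniform-price auctions [1]. Here it occurs even though the buyer takes the prices of goods as fixed.

We ask what can be achieved for buyers who do choose their rates. Call a market-clearing outcome a *$\beta$-equilibrium* if each buyer's total utility, from goods and unspent money, is at least $\beta$ times the best she could get at the same prices. We prove the following for plc utilities.

1. A 3/4-equilibrium always exists and can be computed in polynomial time from a rational convex program (Theorem 4). Rate-taking outcomes guarantee 1/2, and no more (Theorem 6 and Corollary 8).

2. The constant 3/4 is optimal for existence and, unless P = NP, for computation. It is NP-hard to distinguish markets with an exact equilibrium from markets with no $(3/4+\varepsilon)$-equilibrium. This holds even if sales may differ from supply by any constant factor (Theorem 9). With exact clearing, it holds even if each buyer wants only a tiny fraction of each good (Corollary 10).

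3. If money makes up at most a fraction $\theta\in(0,1/2]$ of any buyer's optimal utility, the guarantee of our program and the hardness threshold both become $1-\theta+\theta^2$. The basic model of [15] is the endpoint $\theta=0$ of this curve, and exact equilibrium is NP-hard at every other point.

4. If buyers may randomize and the market clears in expectation, an exact equilibrium always exists (Theorem 11). Finding a $(1-10^{-5})$-equilibrium of this kind is PPAD-hard (Theorem 12). Without the middleman, the hard instances are solved by sorting each good's segments. So price discrimination can also turn an easy market into a hard one.

Theorem 6 also gives a convex program for the rate-taking outcomes, which was asked for in [15, Section 14].

For linear utilities, the rate-taking outcomes are the equilibria of quasi-linear Fisher markets, whose convex program is known [3, 5, 19]. They are also the first-price pacing equilibria of Conitzer et al. [6], the pacing multiplier being the reciprocal of the rate. The work closest to ours is that of Filos-Ratsikas, Kokkalis and Latifian [13]. They let quasi-linear bidders choose their multipliers strategically, observe that pure Nash equilibria may be absent, and study the complexity of deciding existence. Their setting is a game among bidders, whereas ours has posted prices that must clear the market. Garg, Tao and Végh [14] use the Eisenberg-Gale program to obtain approximate equilibria of ordinary Fisher markets. We know of no earlier approximation threshold or hardness result for rate-choosing buyers with utility for money in the model of [15].

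### 1.1 Outline of the paper

Section 2 defines the model. Section 3 gives the convex program and its guarantee, and Section 4 extends the existence of 3/4-equilibria to production and non-separable concave utilities. Section 5 treats rate-taking outcomes. Section 6 proves the matching lower bounds. Sections 7 and 8 deal with lotteries.

## 2 The Market Model

### 2.1 The buyers and their utility functions

There is a set $G$ of divisible goods, with $b_j>0$ units of good $j$, and a set $B$ of buyers. Buyer $i$ has $m_i>0$ dollars. Her plc utility for goods is given by a finite set $S_i$ of *segments*. Segment $s$ belongs to a good $j(s)$ and has a slope $u_s>0$ and a length $l_s>0$. A *bundle* $x$ assigns an amount $x_s\in[0,l_s]$ to each of her segments, and its *value* is $v(x)=\sum_s u_sx_s$. We say that $x$ *uses* $s$ if $x_s>0$. As in [15], we assume that every buyer has a segment and that the segments of good $j$ have total length greater than $b_j$.

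Buyer $i$ gets utility $f_i(y)$ from keeping $y$ dollars. The function $f_i$ is concave and piecewise-linear, with $f_i(0)=0$. Its pieces have lengths $d_{ik}>0$, which sum to $m_i$, and slopes $c_{i1}>c_{i2}>\dots\ge 0$. We write $F_i=f_i(m_i)$. All data are rational.

### 2.2 The middleman and the choice of rates

Let $p$ be a vector of positive prices. The *bang-per-buck* of segment $s$ is $\mathrm{bpb}(s)=u_s/p_{j(s)}$. We write $p\cdot x=\sum_s p_{j(s)}x_s$ for the middleman's cost of a bundle.

If buyer $i$ announces rate $r>0$ and receives $x$, she pays $v(x)/r$. The pair $(r,x)$ is a *deal* if $x$ maximizes the middleman's profit $v(x)/r-p\cdot x$ among the bundles she can pay for. This is a fractional knapsack problem, so deals are characterized by the following conditions, which express the allocation rule of [15].

- **(D1)** Every used segment has $\mathrm{bpb}(s)\ge r$.
- **(D2)** $v(x)\le r m_i$.
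- **(D3)** If $s$ is used, every segment of larger bang-per-buck is full.
- **(D4)** If $v(x)<rm_i$, every segment with $\mathrm{bpb}(s)>r$ is full.

By (D1), a buyer pays at least $p\cdot x$. Her utility is
$$U_i(r,x)=v(x)+f_i\big(m_i-v(x)/r\big).$$
Let $\mathrm{OPT}_i(p)$ be the supremum of $U_i$ over her deals. Call a pair $(r,x)$ *admissible* if it satisfies (D1) and (D2).

**Lemma 1** *For every admissible pair there is a deal of at least the same utility whose rate is the bang-per-buck of one of the buyer's segments. Furthermore, $\mathrm{OPT}_i(p)$ is attained and is continuous in $p$.*

**Proof :** If $x=0$, take the largest bang-per-buck as the rate. Otherwise, fill the segments in order of decreasing bang-per-buck until the value reaches $v(x)$, and let $r'$ be the bang-per-buck of the last segment used. This is a deal at rate $r'$. By (D1), $r'\ge r$, so the payment has not increased.

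For nonempty $T\subseteq S_i$, put $r_T=\min_{s\in T}\mathrm{bpb}(s)$. By the first part, $\mathrm{OPT}_i(p)$ is the maximum of $v+f_i(m_i-v/r_T)$ over all $T$ and all $0\le v\le\min\{\sum_{s\in T}u_sl_s,\ r_Tm_i\}$. This maximum is attained and is continuous in $p$. □

We will use this lemma repeatedly to bound $\mathrm{OPT}_i$ from below by the utility of an admissible pair. In particular, $\mathrm{OPT}_i(p)\ge F_i$ and $\mathrm{OPT}_i(p)>0$.

### 2.3 Approximate equilibria

An *outcome* consists of prices and one deal per buyer such that exactly $b_j$ units of each good $j$ are sold. For $\lambda\ge1$, a *$\lambda$-outcome* only requires the amount sold to lie in $[b_j/\lambda,\lambda b_j]$.

An outcome is a *$\beta$-equilibrium* if $U_i\ge\beta\,\mathrm{OPT}_i(p)$ for every buyer $i$. It is an *exact equilibrium* if this holds with $\beta=1$.

The *money share* of a market is the supremum of $F_i/\mathrm{OPT}_i(p)$ over all buyers $i$ and all price vectors $p$ that occur in outcomes. It lies in $[0,1]$, and it is 0 in the basic model of [15]. Define the non-increasing function
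$$\beta(\theta)=\begin{cases}1-\theta+\theta^2,&0\le\theta\le 1/2,\\ 3/4,&1/2\le\theta\le1.\end{cases}$$

## 3 A Rational Convex Program for 3/4-Equilibria

The following program has one logarithm for each piece of each function $f_i$.

$$\begin{aligned}\text{maximize}\quad&\sum_{i\in B}\sum_k d_{ik}\log(c_{ik}d_{ik}+z_{ik})&&(1)\\ \text{subject to}\quad&\forall i\in B:\ \sum_k z_{ik}=v(x_i)\\&\forall j\in G:\ \sum_{s:\,j(s)=j}x_s=b_j\\&\forall s:\ 0\le x_s\le l_s,\qquad \forall i,k:\ z_{ik}\ge0.\end{aligned}$$

Here $x_i$ is the bundle of buyer $i$. Dividing each good in proportion to segment lengths gives every buyer positive value, so the optimum is finite.

When $f_i(y)=c_iy$, the objective is $\sum_i m_i\log(F_i+v(x_i))$. Thus each buyer is credited with the utility of all her money, including what she spends. A constant shift inside the logarithm also appears, for a different purpose, in the smoothed Nash welfare of [12].

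Given an optimal solution, define
$$r_i=\min_k\Big(c_{ik}+\frac{z_{ik}}{d_{ik}}\Big),\qquad p_j=\min\Big\{\frac{u_s}{r_i}:\ i\in B,\ s\in S_i,\ j(s)=j,\ x_s>0\Big\}.$$
These numbers are positive. We write $a^+=\max\{a,0\}$.

**Lemma 2** *For all $i$ and $k$, $z_{ik}=d_{ik}(r_i-c_{ik})^+$. A segment of buyer $i$ is full if $\mathrm{bpb}(s)>r_i$ and unused if $\mathrm{bpb}(s)<r_i$. In particular, the prices $p$ and the pairs $(r_i,x_i)$ form an outcome.*

**Proof :** An optimal solution also maximizes the linearization of the objective at that solution. The coefficient of $z_{ik}$ in the linearization is $1/(c_{ik}+z_{ik}/d_{ik})$, and its maximum over $k$ is $1/r_i$. Hence $z_{ik}>0$ implies $c_{ik}+z_{ik}/d_{ik}=r_i$, while $z_{ik}=0$ implies $c_{ik}\ge r_i$. This gives the first claim.

It also follows that $x$ maximizes $\sum_i v(x_i)/r_i$. So within one good, no segment that is not full has a larger ratio $u_s/r_i$ than a used segment. This gives the second claim, and with it (D1), (D3) and (D4). Finally, $v(x_i)=\sum_k d_{ik}(r_i-c_{ik})^+\le r_im_i$, which is (D2). □

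The next lemma concerns a single buyer, so we drop the index $i$.

**Lemma 3** *Suppose that $x$ maximizes $v(x)/r-p\cdot x$ over all bundles, affordable or not, and that $v(x)=\sum_k d_k(r-c_k)^+$. Then $U(r,x)\ge\beta(F/\mathrm{OPT})\cdot\mathrm{OPT}$.*

**Proof :** Put $v=v(x)$, $W=v+F$, and
$$D=\sum_{k:\,c_k<r}d_k,\qquad C=\sum_{k:\,c_k<r}c_kd_k\le F.$$
Then $v=rD-C$ and $f(m-D)=F-C$.

We first show that $\mathrm{OPT}\le W$. Let $(r',x')$ be a deal of value $v'$.

Suppose $r'\le r$, and let $\sigma$ be the payment. The utility of the deal is at most $r\sigma+f(m-\sigma)$. This concave function of $\sigma$ is maximized at $\sigma=D$, where it equals $W$.

Suppose $r'>r$. Then $x$ is affordable at rate $r'$, so
$$v'/r'-p\cdot x'\ge v/r'-p\cdot x\qquad\text{and}\qquad v/r-p\cdot x\ge v'/r-p\cdot x'.$$
Adding these gives $v'\le v$, and again the utility is at most $W$.

Next we bound $U(r,x)$ from below. If $v=0$, then $U=F=W$ and we are done. Otherwise the buyer pays $v/r=\mu D$, where $\mu=v/(v+C)$. By concavity, $f(m-\mu D)\ge F-\mu C$. With $\varphi=F/W$, we get
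$$U\ \ge\ W-\frac{vC}{v+C}\ \ge\ W-\frac{vF}{v+F}\ =\ (1-\varphi+\varphi^2)\,W\ \ge\ \beta(\varphi)\,\mathrm{OPT}.$$
The lemma follows because $\varphi\le F/\mathrm{OPT}$ and $\beta$ is non-increasing. □

**Theorem 4** *Program (1) has a rational optimal solution of polynomial bit size, and one can be found in polynomial time. In a market of money share at most $\theta$, every optimal solution yields a $\beta(\theta)$-equilibrium. In particular, a 3/4-equilibrium of any market can be computed in polynomial time.*

**Proof :** By Lemma 2, each buyer's deal meets the hypotheses of Lemma 3. This proves the guarantee.

For rationality, fix an optimal solution. We write a linear system in $x$, $z$, $r$ and $\pi_j=1/p_j$. It contains the constraints of (1) and the inequalities $r_i>0$ and $\pi_j>0$. From each of the following lists, it also contains an alternative that the fixed solution satisfies.

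- For each $i,k$: either $z_{ik}=d_{ik}(r_i-c_{ik})$; or $z_{ik}=0$ and $r_i\le c_{ik}$.
- For each $s\in S_i$: either $u_s\pi_{j(s)}=r_i$; or $u_s\pi_{j(s)}\ge r_i$ and $x_s=l_s$; or $u_s\pi_{j(s)}\le r_i$ and $x_s=0$.

Every solution of this system satisfies the KKT conditions of (1), with multipliers $1/r_i$ and $1/\pi_j$, and so is optimal. The system is feasible, so it has a rational solution of polynomial size.

The objective is strictly concave in $z$. Hence the optimal vector $z^*$ is unique, and it has polynomial size. We may therefore add constraints that keep the argument of each logarithm above $2^{-L}$, for a suitable polynomial $L$. On the resulting polytope, the gradient of the objective is bounded by $2^{\mathrm{poly}}$, and the objective is strongly concave in $z$ with modulus $2^{-\mathrm{poly}}$. The ellipsoid method [16] thus approximates $z^*$ to any polynomial number of bits in polynomial time, and continued fractions recover it exactly. A linear program then gives $x$, and the formulas above give $r$ and $p$. □

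When every $f_i$ is linear, the ellipsoid method can be avoided. Give each buyer with $F_i>0$ a private good of supply 1, on which she has a segment of slope $F_i$ and length 2, and delete all utility for money. The convex program of [15] for this market is equivalent to (1), so the combinatorial algorithm of [15] for the basic model solves it.

## 4 Extension to Production and Non-Separable Utilities

The proof of Lemma 3 does not use separability. In this section only, bundles are vectors in $\mathbf R_+^G$, and buyer $i$ has a continuous, concave, non-decreasing value function $v_i$ that vanishes at 0 but not everywhere. Each firm $h$ has a compact convex set $Y_h$ of net outputs, endowments included. We assume that $\sum_hY_h$ contains a strictly positive vector.

Deals are again defined by the middleman's profit maximization, and prices may now be zero. In an outcome, every firm maximizes its profit, and demand is at most net output, with equality for goods of positive price.

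**Theorem 5** *Every such market has a 3/4-equilibrium.*

**Proof :** Maximize the objective of (1) subject to $x,z\ge0$, $y_h\in Y_h$, $\sum_kz_{ik}\le v_i(x_i)$ and $\sum_ix_i\le\sum_hy_h$. The feasible set is compact and convex. Some feasible point has a finite objective value and satisfies the supply constraints strictly. So there are an optimum and multipliers $p\ge0$ for the supply constraints, with complementary slackness, such that the optimum maximizes the Lagrangian subject to the other constraints.

The Lagrangian separates over firms and buyers. Each $y_h$ maximizes $p\cdot y$ on $Y_h$. Each $(x_i,z_i)$ maximizes $\sum_kd_{ik}\log(c_{ik}d_{ik}+z_{ik})-p\cdot x_i$ subject to $x_i,z_i\ge 0$ and $\sum_kz_{ik}\le v_i(x_i)$.

Define $r_i$ as before and linearize the logarithms as in Lemma 2. This shows that $v_i(x_i)=\sum_kd_{ik}(r_i-c_{ik})^+\le r_im_i$, and that $x_i$ maximizes $v_i(x)/r_i-p\cdot x$ over all bundles. Hence $(r_i,x_i)$ is a deal, and Lemma 3 applies. □

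## 5 A Convex Program for Rate-Taking Buyers

We return to the plc model. An outcome is *rate-taking* if two conditions hold for each buyer $i$.

- All her segments with $\mathrm{bpb}(s)>r_i$ are full.
- She keeps $\sum_ky_{ik}$ dollars, where $y_{ik}\in[0,d_{ik}]$ equals $0$ if $c_{ik}<r_i$ and equals $d_{ik}$ if $c_{ik}>r_i$.

These are the conditions at which the procedure of [15, Section 11] stops. To capture them, we treat each piece of $f_i$ as a buyer in the quasi-linear program of [3, 5], and let the pieces share the segments $S_i$:

$$\text{maximize}\quad\sum_{i,k}\Big(d_{ik}\log(z_{ik}+c_{ik}y_{ik})-y_{ik}\Big)\quad\text{subject to the constraints of (1) and } y\ge0.\qquad(2)$$

**Theorem 6** *The rate-taking outcomes are exactly those given by the optimal primal and dual solutions of (2). Each of them is a 1/2-equilibrium.*

**Proof :** Let $\alpha_i$ and $p_j$ be the multipliers of the two families of equations. The KKT conditions are:

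1. $d_{ik}/(z_{ik}+c_{ik}y_{ik})\le\alpha_i$, with equality if $z_{ik}>0$.
2. $c_{ik}d_{ik}/(z_{ik}+c_{ik}y_{ik})\le1$, with equality if $y_{ik}>0$.
3. A segment $s\in S_i$ is full if $\alpha_iu_s>p_{j(s)}$ and unused if $\alpha_iu_s<p_{j(s)}$.

Condition 1 gives $\alpha_i>0$; put $r_i=1/\alpha_i$. Every good has a segment that is not full, so condition 3 gives $p_j>0$.

At least one of $z_{ik}$ and $y_{ik}$ is positive. Hence conditions 1 and 2 say that $z_{ik}+c_{ik}y_{ik}=d_{ik}\max\{r_i,c_{ik}\}$, that $y_{ik}=0$ if $c_{ik}<r_i$, and that $z_{ik}=0$ if $c_{ik}>r_i$. Equivalently, $y_{ik}$ is as in the definition above and $z_{ik}=r_i(d_{ik}-y_{ik})$. Summing over $k$, the first constraint of (1) becomes $v(x_i)/r_i=m_i-\sum_ky_{ik}$. Together with condition 3, this proves the first statement.

In a rate-taking outcome, a buyer's payment maximizes $r\sigma+f(m-\sigma)$ over $\sigma\in[0,m]$. So $U\ge F$, and no deal at a rate $r'\le r$ is better. As in Lemma 3, a deal at a higher rate gives at most $v+F\le2U$. □

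## 6 The Matching Lower Bound

### 6.1 A buyer who cannot be sold a little

Fix rationals $c\in(0,1/2]$ and $\eta\in(0,1/4]$, and a good called 0. A *standard buyer* has one dollar and $f(y)=cy$. She has two kinds of segments.

- Her *premium* segment is on good 0. It has length $\eta$ and slope $(1-c)/\eta>1$, so its value is $1-c$.
- Her *plain* segments have length 1 and slope 1. She has one on good 0 and at most one on each other good.

Buying even a little of a plain segment forces her to accept a low rate on the premium segment as well. If plain segments are expensive, she would rather skip them. If they are cheap, she would rather buy much more. The next lemma shows that no price avoids both objections.

**Lemma 7** *(a) If a deal of a standard buyer uses her plain segment on good 0, then $p_0\le2$.*

*(b) If $p_0\le2$, then $\mathrm{OPT}\ge1-\eta$, and any deal that gives her a total amount $t>0$ from plain segments has*
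$$U\le\beta(c)\,\mathrm{OPT}+t+\eta.$$

**Proof :** (a) By (D3) the premium segment is full, so the value is at least $1/2$. By (D2) and (D1), $1/2\le r\le1/p_0$.

(b) The premium segment alone, at a rate equal to its bang-per-buck, costs $\eta p_0\le1/2$. Its utility is $1-c\eta p_0\ge1-\eta$.

Now take the given deal and put $\alpha=1/r$. Its value is $v\le1-c+t$, and $U=c+(1-c\alpha)v$. Note that $\beta(c)=c+(1-c)^2$.

If $\alpha\ge1$, then
$$U\le c+(1-c)(1-c+t)\le\beta(c)+t\le\beta(c)\,\mathrm{OPT}+\eta+t.$$

If $\alpha<1$, pick a plain segment that the deal uses. Buying all of it, and nothing else, at the same rate is admissible. So $\mathrm{OPT}\ge1+c(1-\alpha)$. Since $1-c\le\beta(c)$,
$$U\le c+(1-c\alpha)(1-c)+t=\beta(c)+(1-c)\,c\,(1-\alpha)+t\le\beta(c)\,\mathrm{OPT}+t.\qquad\square$$

**Corollary 8** *For every $\varepsilon>0$, there is a market with one buyer and one good that has no $(3/4+\varepsilon)$-equilibrium, and in which no rate-taking outcome is a $(1/2+\varepsilon)$-equilibrium.*

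**Proof :** Take one standard buyer with $c=1/2$, and let $b_0=2\eta$. In every outcome she gets the premium segment and $t=\eta$. By Lemma 7, $U/\mathrm{OPT}\le3/4+2\eta/(1-\eta)$.

Her value is $1/2+\eta$, so $r>c$ by (D2). In a rate-taking outcome she therefore keeps no money, and $U/\mathrm{OPT}\le(1/2+\eta)/(1-\eta)$. Now take $\eta$ small enough. □

### 6.2 The reduction from set cover

We use the following form of the hardness of set cover [2, 10]. The input consists of sets $E_1,\dots,E_n$ with nonempty union $E$, and an integer $1\le K\le n$. For every constant $\Gamma\ge 1$, it is NP-hard to distinguish instances in which $K$ sets cover $E$ from instances in which every cover has more than $\Gamma K$ sets.

**Theorem 9** *Fix $\theta\in(0,1/2]$, $\varepsilon\in(0,1-\beta(\theta)]$ and $\lambda\ge1$. Among markets with linear utilities for money and money share at most $\theta$, it is NP-hard to distinguish the following cases.*

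- *The market has an exact equilibrium.*
- *Every $\lambda$-outcome has a buyer with $U_i<(\beta(\theta)+\varepsilon)\,\mathrm{OPT}_i(p)$.*

**Proof :** Choose rational constants $c$ and $\gamma$ with
$$\max\{0,\theta-\varepsilon/2\}<c<\theta,\qquad 0<\gamma<\min\Big\{\frac{\varepsilon}{8},\ \frac{c}{2\lambda},\ 1-\frac c\theta\Big\}.$$
Since $\beta$ is 1-Lipschitz, $\beta(c)\le\beta(\theta)+\varepsilon/2$. Take a set cover instance with gap $\Gamma=8\lambda/\varepsilon$, and put
$$\delta=c\gamma/n,\qquad\eta=\delta(1-\delta)/c.$$
Then $n\eta<\gamma<1/4$ and $\delta<c/4$.

The goods are 0 and the elements of $E$. For each set $E_i$ there is a standard buyer whose plain segments are on the goods in $\{0\}\cup E_i$. The supplies are
$$b_e=\delta/|E|\quad(e\in E),\qquad b_0=n\eta+K(c-\delta)-\delta.$$
Thus $b_0\ge c/2$, and the total supply of all goods is $n\eta+K(c-\delta)\le K$. The assumptions of Section 2.1 hold.

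Any $\lambda$-outcome sells at least $c/(2\lambda)>n\eta$ units of good 0, so it uses a plain segment on that good. By Lemma 7, $p_0\le2$ and $\mathrm{OPT}_i\ge1-\eta$ for all $i$. In particular, the money share is at most $c/(1-\eta)\le\theta$.

*A cover gives an exact equilibrium.* Take a cover by exactly $K$ sets, and assign each element to one of them that contains it. Price every good at $1/(1-\delta)$. Plain segments then have bang-per-buck $1-\delta$, and a premium segment costs the middleman $\delta/c$.

At a rate above $1-\delta$, a buyer can get only her premium segment. The best such deal takes all of it for $\delta/c$ dollars and has utility $1-\delta$. At a rate $r\le1-\delta$, a payment of $\sigma$ gives utility $r\sigma+c(1-\sigma)\le1-\delta$. So $\mathrm{OPT}_i=1-\delta$.

Give each buyer outside the cover the premium-only deal. Each buyer in the cover announces rate $1-\delta$ and receives her premium segment and $c-\delta$ plain units. These units consist of the whole supply of her assigned elements, at most $\delta$ units, topped up with good 0. She spends her dollar and gets utility $1-\delta$. These are all optimal deals. They sell every element, and they sell $n\eta+K(c-\delta)-\delta=b_0$ units of good 0.

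*A good outcome gives a small cover.* Suppose that a $\lambda$-outcome has $U_i\ge(\beta(\theta)+\varepsilon)\mathrm{OPT}_i$ for all $i$. Then $U_i\ge(\beta(c)+\varepsilon/2)\mathrm{OPT}_i$. Let $t_i$ be the amount that buyer $i$ gets from plain segments. If $t_i>0$, Lemma 7 gives
$$t_i\ge\frac\varepsilon2\,\mathrm{OPT}_i-\eta\ge\frac\varepsilon8.$$
Since $\sum_it_i\le\lambda K$, at most $\Gamma K$ buyers have $t_i>0$. A positive amount of every element is sold, so the sets of these buyers cover $E$. □

With $\theta=1/2$, this shows that the constant 3/4 in Theorem 4 is optimal. With $\varepsilon=1-\beta(\theta)$, it shows that deciding the existence of an exact equilibrium is NP-hard under every positive bound on the money share.

### 6.3 Small buyers

A buyer in the reduction may want more of a good than the market holds. This is allowed for price-takers, but the lower bound does not depend on it.

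**Corollary 10** *Fix $\xi>0$. For $\lambda=1$, Theorem 9 remains true for markets in which each buyer's segments on each good have total length at most $\xi$ times its supply.*

**Proof :** Start from the market above, with goods $G$. Put $N=\lceil3/\xi\rceil$, $P=n/\min_jb_j$ and $M=5|G|P$. Raise the supply of every old good by $N$, and add a new good $*$ of supply $N$.

Add $N$ new buyers, each with $M$ dollars and no utility for money. Each has a segment of length 1 and slope $1/(2|G|)$ on every old good, and a segment of length 3 and slope 1 on good $*$. The assumptions of Section 2.1 and the length condition hold.

In any outcome, the old buyers get at least the original supply $b_j$ of each old good $j$. So $p_j\le P$. Also $p_0\le2$ as before, and the bound on the money share is unchanged.

Consider a $\beta$-equilibrium with $\beta\ge3/4$. The new buyers pay for all of good $*$, so $p_*\le M$. Each of them therefore has $\mathrm{OPT}\ge\min\{3,M/p_*\}\ge1$. Her segments on old goods are worth only $1/2$ in total, so she uses good $*$.

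Some new buyer gets at most one unit of $*$. Her utility is at most $3/2$, so her optimum is at most 2, and hence $M/p_*\le2$. The bang-per-buck of $*$ is thus at most $2/M<1/(2|G|P)$. By (D3), all segments of new buyers on old goods are full. Removing the new buyers leaves a $\beta$-equilibrium of the original market.

Conversely, an exact equilibrium of the original market extends to the new one. Set $p_*=2M/3$. Give each new buyer all her segments on old goods and one unit of $*$, at rate $3/(2M)$. This is a deal of utility $3/2$. A rate that is no higher yields at most $3/2$, and a higher rate yields at most $1/2$. □

## 7 Introducing Lotteries into the Model

Equilibria fail to exist because a buyer's optimal bundles need not form a convex set. The classical remedy is to convexify demand [17]. Let each buyer choose a finitely supported distribution over her deals, and measure utilities and sales in expectation. Equivalently, each buyer stands for a continuum of identical buyers, who may announce different rates. We call the resulting equilibria *mixed*.

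**Theorem 11** *Every market in the model of Section 2 has an exact mixed equilibrium.*

**Proof :** Choose $\overline p>\sum_im_i/\min_jb_j$. If $p_j=\overline p$, any choice of deals sells less than $b_j$ of good $j$.

Next, suppose that an optimal deal of buyer $i$ leaves $\Delta>0$ units of a segment $s$ of good $j$ unfilled. By (D3), it uses no segment of smaller bang-per-buck. Let $V$ be the total value of her segments. If she fills $s$ and announces rate $\mathrm{bpb}(s)$, she pays at most $Vp_j/u_s$. This is admissible when $p_j$ is small, and optimality then gives $u_s\Delta\le c_{i1}Vp_j/u_s$.

So $\Delta$ tends to 0 with $p_j$, uniformly in the other prices. Hence there is $\underline p\in(0,\overline p)$ such that, if $p_j=\underline p$, any choice of optimal deals sells more than $b_j$.

Let $Q=[\underline p,\overline p]^G$. Let $R\subset(0,\infty)$ be a compact interval containing every bang-per-buck that occurs at prices in $Q$. For $p\in Q$, let $X_i(p)\subset\mathbf R^G$ be the convex hull of the amounts bought in the optimal deals of buyer $i$ with rates in $R$. By Lemma 1, this set is nonempty. Conditions (D1)–(D4) are preserved under limits of $(p,r,x)$, and $\mathrm{OPT}_i$ is continuous. So $X_i$ is bounded and has a closed graph.

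Let $q$ range over a box containing all possible total demands. By Kakutani's theorem, the correspondence
$$(p,q)\ \mapsto\ \Big(\arg\max_{p'\in Q}\ p'\cdot(q-b)\Big)\times\sum_iX_i(p)$$
has a fixed point. There, $q_j>b_j$ would force $p_j=\overline p$, and $q_j<b_j$ would force $p_j=\underline p$. Both contradict the choice of these bounds, so $q=b$. □

## 8 PPAD-Hardness of Mixed Equilibria

We will prove the following theorem.

**Theorem 12** *It is PPAD-hard to find prices and lotteries over deals such that every buyer's expected utility is at least $(1-10^{-5})\,\mathrm{OPT}_i(p)$ and the expected sales of every good are within 3% of its supply. This holds even if every buyer has 50 dollars, $f_i(y)=y$, and at most three segments, of total value less than 50.*

Without the middleman, such a buyer can always afford all segments whose slope is at least their price. An ordinary equilibrium is then found one good at a time: sort the segments by slope, and set the price to the slope at which the supply runs out.

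### 8.1 The construction

We reduce from Pure-Circuit [7]. An instance is a circuit, possibly with cycles, in which each node is the output of exactly one gate. One must assign each node a value in $\{0,1,\bot\}$ so that the gates obey these rules.

- **NOT:** if the input is 0 or 1, the output is its negation.
- **NAND:** if both inputs are 1, the output is 0. If some input is 0, the output is 1.
- **PURIFY** (one input, two outputs): at least one output is 0 or 1. If the input is 0 or 1, both outputs equal it.

This problem is PPAD-complete even if every node is the input of exactly one gate [7, Corollary 2.3].

Encoding values by prices in a narrow range follows [4], and building gates from inverting buyers follows [8]. Those reductions rely on binding budgets. Our inverter relies on the choice of rate.

There is one good for each node, and there are two auxiliary goods for each PURIFY gate. Every good has supply 30 and two buyers of its own, each with a single segment. The *high* buyer has slope 1.004 and length 23. The *low* buyer has slope 0.996 and length 33.

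For $\tau\in\{0.999,1.001\}$, an *inverter* $I(j,j',\tau)$ with input $j$ and output $j'$ is a buyer with the following segments.

| Segment | Good | Length | Slope |
|---|---|---|---|
| $s_1$ | $j$ | 1 | $45/\tau-20.5$ |
| $s_2$ | $j'$ | 10 | $2.05$ |
| $s_3$ | $j$ | 1 | $2$ |

A NOT or NAND gate with output $j'$ gets an inverter $I(j,j',0.999)$ for each of its inputs $j$. A PURIFY gate with input $j$, outputs $o_1,o_2$ and auxiliary goods $g_1,g_2$ gets the four inverters
$$I(j,g_1,0.999),\quad I(j,g_2,1.001),\quad I(g_1,o_1,0.999),\quad I(g_2,o_2,0.999).$$

Each good is the input of at most two inverters, which together buy at most 4 units of it. It is also the output of at most two inverters, which together buy at most 20 units.

### 8.2 Proof of correctness

Fix prices and lotteries as in Theorem 12. Amounts bought are expectations, and the sales of every good lie in $[29,31]$.

Call $U-50=v(1-1/r)$ the *gain* of a deal, and call $\mathrm{OPT}-U$ its *regret*. Since $\mathrm{OPT}<100$, every buyer's expected regret is less than $10^{-3}$. Note that any pair satisfying (D1) with $r\ge1$ is admissible.

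**Lemma 13** *A high or low buyer of good $j$, with slope $u$ and length $l$, buys less than 1 unit if $p_j\ge u+0.001$, and more than $l-1$ units if $p_j\le u-0.001$. Consequently, all prices lie in $(0.995,1.005)$.*

**Proof :** A deal with $x$ units has gain at most $(u-p_j)x$, while a gain of $(u-p_j)^+\,l$ is attainable. So the regret is at least $0.001\,x$ in the first case and at least $0.001\,(l-x)$ in the second. Taking expectations proves the first statement.

If $p_j\ge1.005$, sales are below $1+1+4+20<29$. If $p_j\le0.995$, the low buyer alone takes more than 32 units. Both are impossible. □

Say that $I(j,j',\tau)$ is *on* if $p_j\le\tau-0.001$, and *off* if $p_j\ge\tau+0.001$.

**Lemma 14** *An inverter buys more than 9.5 units of its output good if it is on, and less than 0.5 units if it is off.*

**Proof :** By Lemma 13, $\mathrm{bpb}(s_1)>\mathrm{bpb}(s_2)>\mathrm{bpb}(s_3)>1$. So deals fill the segments in this order. Among deals whose last used segment is $s_a$, the largest gain $A_a$ comes from filling $s_a$ at rate $\mathrm{bpb}(s_a)$. These gains are positive and equal
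$$A_1=\frac{45}\tau-20.5-p_j,\qquad A_2=\frac{45}\tau\Big(1-\frac{p_{j'}}{2.05}\Big),\qquad A_3=\Big(\frac{45}\tau+2\Big)\Big(1-\frac{p_j}2\Big).$$
Therefore
$$A_3-A_1=22.5\Big(1-\frac{p_j}{\tau}\Big),\qquad A_1-A_2>\frac{45\cdot0.995}{2.05\cdot1.001}-21.505>0.3.$$

If the inverter is on, then $A_3-A_1>0.02$. Every deal that does not use $s_3$ then has regret above 0.02, so such deals have total probability less than 0.05. All other deals fill $s_2$.

If the inverter is off, then $A_1-A_3>0.02$. Every deal that uses $s_2$ then has regret above 0.02, so such deals have total probability less than 0.05. □

**Lemma 15** *If some inverter with output $j$ is on, then $p_j>1.003$. If all inverters with output $j$ are off, then $p_j<0.997$.*

**Proof :** In the first case, $p_j\le1.003$ would make the high buyer take more than 22 units. Sales would then exceed $22+9.5>31$.

In the second case, $p_j\ge0.997$ would make the low buyer take less than 1 unit. The high buyer takes at most 23 units, inverters with input $j$ take at most 4, and inverters with output $j$ take less than 1. Sales would then be below 29. □

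**Proof of Theorem 12 :** Give a good the value 0 if its price is at most 0.997, the value 1 if its price is at least 1.003, and the value $\bot$ otherwise. An inverter is on if its input has value 0, and off if its input has value 1. By Lemma 15, all NOT and NAND gates are satisfied. Likewise, a PURIFY gate whose input is 0 or 1 copies it to both outputs, through two negations.

Now let the input $j$ of a PURIFY gate have any price. If $p_j\ge1$, then $I(j,g_1,0.999)$ is off, so $g_1$ has value 0 and $o_1$ has value 1. If $p_j\le1$, then $I(j,g_2,1.001)$ is on, so $g_2$ has value 1 and $o_2$ has value 0. In either case, one output is 0 or 1. Hence the values solve the Pure-Circuit instance. □

## 9 Discussion

For deterministic rates and plc utilities, Theorems 4 and 9 locate the threshold exactly, for every positive bound on the money share. The ratio concerns total utility, including unspent money, and the lower bounds concern buyers who choose their rates. They do not affect the algorithm of [15] as a method for finding rate-taking outcomes.

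For lotteries a gap remains. The ratio 3/4 is achievable in polynomial time and $1-10^{-5}$ is PPAD-hard. We have not tried to optimize the second constant, and we leave the true threshold open. For ordinary plc Fisher markets, hardness with a constant loss in utility has been obtained under the PCP conjecture for PPAD [9]. Theorem 12 needs no such conjecture. In this model a buyer is never sold goods that she does not value, so her errors affect only her own goods.

It would also be interesting to know how quickly the threshold approaches 1 if a buyer may announce several rates, each for a different group of her segments.
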